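\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lv}{\mathrm{lv}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\pops}[1]{\stackrel{#1}{\Longrightarrow}}

\title{Deciding Equivalence of Deterministic Recursive Programs\\ with Ordered Data and a Bounded Visible Heap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive program that allocates unboundedly many objects can be model checked if its visible heap is bounded, because object identities can then be reused. Comparing two programs is harder. When keys and identities are exchanged with the environment they cannot be renamed privately, and the two programs may store them on their call stacks in unrelated ways.

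We prove that language equivalence is decidable for deterministic pushdown automata whose letters, states and stack symbols carry rational numbers that can be copied and compared by $<$. Silent moves are allowed, and the two stacks need not be synchronized. This extends S\'enizergues's theorem from finite alphabets to ordered data. It follows that trace equivalence is decidable for deterministic recursive pointer programs with a bounded visible heap (cut points included) that read, compare and write ordered values and issue fresh identities. Issuing an identity is an observable event, and identities can be compared but not dereferenced. We obtain a computable bound on a shortest distinguishing word, but no explicit complexity bound.
\end{abstract}

\section{Introduction}

Recursion and dynamic allocation together make the verification of pointer programs undecidable. One way to recover decidability is to bound the \emph{visible heap}, the part of the heap that the running procedure can reach, while leaving the call stack and the number of allocations unbounded \cite{BFQ07}. Rot, As\u{a}voae, de Boer, Bonsangue and Lucanu \cite{Shylock} developed this approach for their language Shylock. They reuse object identities and repair name clashes when a procedure returns, which turns a program into a finite pushdown system. They close by asking about the expressive power of such programs.

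Finite pushdown systems admit more than model checking: by S\'enizergues's theorem \cite{Sen01}, equivalence of deterministic ones is decidable. In this paper we ask whether the same holds for the programs. Consider a program that opens files and hands out their descriptors. Its behaviour includes \emph{which} file it closes, and this is the information that renaming discards. A descriptor hidden deep in the stack of one program may be in active use in the other, so the two programs cannot agree on when its name is free again. If they also compare keys, priorities or time stamps by size, a distinguishing input may need arbitrarily many different values, even when each program has a single variable.

We show that equivalence is nevertheless decidable. The main result, Theorem~\ref{thm-main}, concerns all deterministic pushdown automata over $(\Q,<)$. Theorem~\ref{thm-prog} applies it to deterministic Shylock programs with a bounded visible heap, extended with ordered data, input, output and the observable creation of identities.

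The proof does not reduce the problem to a finite alphabet. It uses an analogue of the \emph{cut points} of \cite{RBRSW05,Shylock}, the few objects at which the heap of a caller meets that of its callee. We show that two inequivalent automata have a shortest distinguishing word that splits recursively into factors, such that a bounded number of points of $\Q$ separate the values inside each factor from those outside. On either side of these points, values can be renamed independently. With this symmetry, an equation about one state yields equations about a whole orbit of states. The classical elimination of finitely many unknowns then becomes an elimination of finitely many orbits.

\paragraph{Structure of the paper}
After discussing related work we define the programming language in Section~\ref{sec-lang} and translate it into pushdown systems in Section~\ref{sec-pds}. Section~\ref{sec-cut} constructs the cut points. Section~\ref{sec-eq} bounds the length of certain sequences of equations along a growing stack. Section~\ref{sec-dec} combines the two, and Section~\ref{sec-concl} concludes.

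\paragraph{Related work}
The results of \cite{BFQ07,Shylock} concern reachability and temporal properties of one program. Rot, de Boer and Bonsangue \cite{RBB13} later showed that pointer fields can be eliminated when the visible heap is bounded. Our translation in Lemma~\ref{lem-trans} is the cut point construction of these papers with data added.

Pushdown automata with registers go back to Cheng and Kaminski \cite{CK98}. With equality tests only, a number of values linear in the number of registers suffices for reachability \cite{MRT17}. Clemente and Lasota \cite{CL15} decide reachability over many data domains, including $(\Q,<)$. Without a stack, equivalence is well understood. Bisimilarity of fresh-register automata is decidable \cite{MRT15}, and so is equivalence of weighted register automata over ordered data \cite{BKM21}. The latter proof, like ours, bounds chains of invariant objects. With a stack and nondeterminism, bisimilarity is undecidable even for visibly pushdown register automata \cite{MRT15}. Koutavas, Lin and Tzevelekos \cite{KLT24} use nominal pushdown systems to decide equivalence for a class of higher-order programs. There the stack records calls to the environment and is common to both programs. We know of no published equivalence procedure for two independent stacks holding ordered data.

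Over finite alphabets, S\'enizergues's proof was simplified by Stirling \cite{Sti02} and Jan\v{c}ar \cite{Jan10}. From these works we take equivalence levels, the elimination of unknowns, and balancing along a path of pivots. From Stirling we also take the use of nested repetitions to obtain a computable bound. Their arguments depend on there being finitely many states, so we prove the versions we need in full. The forest functions of Section~\ref{sec-cut} are a variant, allowing ties, of the no-broken-circuit basis of Varchenko and Gelfand \cite{VG87} for the braid arrangement.

\section{Shylock with data and communication}\label{sec-lang}

A program has finitely many pointer variables $x,y$ and data variables $d,e$, each either global or local. Objects have finitely many pointer fields $f$ and data fields $m$. Pointers are initially $\mathit{nil}$. Data variables and data fields range over $\Q\cup\{\bot\}$ and are initially $\bot$. A program is a finite set of declarations $p::B$, one of them initial, where
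\begin{align*}
B ::={}& x:=y \mid x:=y.f \mid x.f:=y \mid x:=\mathrm{new} \mid d:=e \mid d:=x.m \mid x.m:=d\\
&\mid c?d \mid c!d \mid c!\mathrm{new}\ d \mid \mathrm{skip} \mid B;B \mid p
\mid \mathrm{if}\ t\ \mathrm{then}\ B\ \mathrm{else}\ B \mid \mathrm{while}\ t\ \mathrm{do}\ B,\\
t ::={}& x=y \mid d=e \mid d<e ,
\end{align*}
and $c$ ranges over finitely many channels. Assignments, object creation and control have their usual meaning. A call runs on the same global variables and on new local ones. The test $d<e$ fails if either side is $\bot$. Dereferencing $\mathit{nil}$ or sending $\bot$ blocks. Unlike \cite{Shylock} we have no internal choice, and in this sense programs are deterministic.

Three statements produce \emph{events}. The input $c?d$ stores an arbitrary $z\in\Q$ in $d$ and produces $(c?,z)$. The output $c!d$ produces $(c!,z)$, where $z$ is the value of $d$. The statement $c!\mathrm{new}\ d$ stores a fresh value $z$ in $d$ and produces $(c!\mathrm{new},z)$. We consider two meanings of ``fresh''.
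\begin{itemize}
\item In the \emph{counter semantics}, $z$ is any value greater than all values in earlier events.
\item In the \emph{nominal semantics}, which applies to programs without the test $<$, $z$ is any value that occurs in no earlier event.
\end{itemize}
An object acquires a public identity by storing a fresh value in a data field. A \emph{trace} is the sequence of events of a finite computation from the initial configuration. Two programs are \emph{equivalent} if they have the same traces.

\begin{example}
Let $d$ be global and let $e,n$ be local.
\begin{align*}
\mathit{main} &:: \mathit{req}?d;\ \mathrm{while}\ d=d\ \mathrm{do}\ \mathit{serve}\\
\mathit{serve} &:: e:=d;\ \mathit{open}!\mathrm{new}\ n;\ \mathit{req}?d;\ (\mathrm{while}\ d<e\ \mathrm{do}\ \mathit{serve});\ \mathit{close}!n
\end{align*}
Each request carries a priority and causes a file to be opened. The file is closed when a request of at least that priority arrives. A decreasing sequence of requests puts arbitrarily many priorities and descriptors on the stack, and each of them affects later events. An implementation that keeps two pending requests in each activation has the same traces, although its calls and returns happen at other moments. \qed
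\end{example}

At a call, an object is \emph{purely local} if it is reachable from the local variables or cut point variables of the caller, but not from the global variables. A \emph{cut point} of the call is an object reachable from the global variables to which a local variable of the caller, a cut point variable of the caller, or a field of a purely local object refers. The callee holds these objects in auxiliary read-only \emph{cut point variables} \cite{RBRSW05,Shylock}.

\begin{definition}
The \emph{visible heap} consists of the objects reachable from the global variables and from the local and cut point variables of the running procedure. A program is \emph{$k$-bounded} if its visible heap never has more than $k$ objects, and \emph{bounded} if it is $k$-bounded for some $k$.
\end{definition}

\section{Programs as pushdown systems over ordered data}\label{sec-pds}

Let $\Aut$ be the group of increasing bijections of $\Q$. For finite $C\subseteq\Q$, let $\Aut_C$ be the subgroup fixing $C$ pointwise. The \emph{gaps} of $C$ are the maximal intervals of $\Q\setminus C$. A \emph{register set} is a finite union of sets $\{\ell\}\times\Q^n$ with distinct \emph{tags} $\ell$. Finite products of register sets, and sets of words of bounded length over them, are again register sets. The number of $\Aut_C$-orbits of a register set is finite and computable from $|C|$. We write $\val(\cdot)$ for the set of values occurring in an element or a word. A map is \emph{equivariant} if it commutes with $\Aut$.

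\begin{definition}
A \emph{deterministic pushdown system over $(\Q,<)$}, or \emph{system} for short, has register sets $X$ of states and $\Gamma$ of stack symbols, and an alphabet $\Sigma=\Sigma_0\times\Q$ with $\Sigma_0$ finite. Each \emph{head} $p\gamma\in X\times\Gamma$ has either one silent rule $p\gamma\to q\beta$ and no other rule, or at most one rule $p\gamma\xrightarrow{a}q\beta$ for each $a\in\Sigma$. Here $\beta\in\Gamma^*$, and every value in $q\beta$ occurs in the head or in the letter read. The rules and the set of final states are invariant under $\Aut$, and the initial configuration contains no values. A word is accepted if some computation reading it ends in a final state.
\end{definition}

A system is presented by a finite table. An entry is selected by the tags and the order type of the head and the letter, and it says from which register each register of $q\beta$ is copied. We write the top of the stack on the left.

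\begin{lemma}\label{lem-trans}
From $k$ and a $k$-bounded program one can construct a system that accepts exactly its traces under the counter semantics.
\end{lemma}

\begin{proof}
A state records the program point, the variables, the visible heap with its objects numbered from $1$ to at most $k$, and the largest value in any event so far. This is a finite amount of information together with boundedly many values. Every statement other than a call or return acts on the state alone. An input reads a letter. An output reads a letter and checks that it carries the right value. The statement $c!\mathrm{new}\ d$ checks that the value read exceeds the recorded maximum, if there is one. All states are final.

A call pushes the state of the caller and passes on the part reachable from the global variables, with the cut points marked in a fixed order. The callee cannot change the purely local objects. Every reference from them, or from the local and cut point variables of the caller, into the rest of the heap is to a cut point. So on return the visible heap of the caller is recovered, up to isomorphism, as follows. Restore its local and cut point variables and its purely local objects, with their data, from the stack. Redirect each reference to a cut point to the object in the corresponding cut point variable of the callee. Then discard unreachable objects and renumber.
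\end{proof}

A system is \emph{normal} if it satisfies three conditions. Every silent rule has $\beta=\varepsilon$. Every other head, called a \emph{reading} head, has a rule for each letter and an invariant \emph{output} bit. The initial configuration is a single reading head, and no computation from it empties the stack. A normal system accepts $w$ if the head reached after $w$ and the ensuing silent moves has output $1$.

\begin{lemma}\label{lem-normal}
Every system can be effectively converted into a normal one with the same language.
\end{lemma}

\begin{proof}
Add a permanent bottom symbol, a start state that pushes the old initial stack, and a rejecting sink for missing rules. Add to the state a flag recording whether a final state has been visited since the last letter. The silent computation from $p\gamma$ uses only the values of $p\gamma$, so it is a computation of an ordinary pushdown automaton. For each orbit of heads we can therefore decide whether it empties the stack, stops at a head without a silent rule, or diverges, and whether the flag ends up raised. In the first case replace it by a single silent pop. Otherwise make $p\gamma$ a reading head whose output is the eventual value of the flag. Its rule for $a$ is the silent computation followed by the $a$-move, or a move to the sink in case of divergence.
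\end{proof}

From now on we fix a normal system with two initial configurations, namely the disjoint union of the two systems to be compared. ``Computable'' means computable from this system. Let $r\ge1$ bound the number of registers in a state or stack symbol, and let $b\ge2$ bound $|\beta|$ in the rules.

A configuration $T$ is \emph{stable} if its head is reading. We write $|T|$ for its stack height and $T\cdot y$ for the stable configuration reached by reading $y$. One letter increases the height by at most $b-1$. Since silent moves only pop, a computation whose stable configurations all have height at least $h$ never inspects the bottom $h-1$ cells.

We write $p\beta\pops{y}x$ if the computation from $p\beta$ on $y$ empties the stack in state $x$. A computation $p\gamma\pops{y}x$ consists of one move followed by at most $b$ computations of the same form. This gives its \emph{derivation tree}.

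\begin{lemma}\label{lem-short}
There is a computable $M\ge1$ such that $p\gamma\pops{y}x$ implies $p\gamma\pops{u}x$ for some $u$ with $|u|\le M$ and $\val(u)\subseteq\val(y)$.
\end{lemma}

\begin{proof}
Let $|C|\le c$, and let $\Delta$ be a union of points and gaps of $C$. Suppose that some word with values in $\Delta$ leads from $p\gamma$ to $x$, and take one with a smallest derivation tree. No branch has two nodes whose triples (state, symbol, last state) lie in the same $\Aut_C$-orbit, since a renamed copy of the lower subtree could replace the upper one. Hence the word has length at most $F(c)$, for a computable function $F$.

Now let $C_0=\val(p,\gamma,x)$, which has at most $n=3r+1$ gaps. Put $M_0=0$ and $M_{j+1}=M_j+F(3r+nM_j)+1$. For some $j\le n$, no gap of $C_0$ contains more than $M_j$ and at most $M_{j+1}$ values of $y$. Call a gap \emph{large} if it contains more than $M_{j+1}$ of them. Let $C$ consist of $C_0$ and the values of $y$ in the other gaps, and let $\Delta$ consist of $\val(y)$ and the large gaps. By the first paragraph there is a suitable word of length at most $M_{j+1}$ with values in $\Delta$. An element of $\Aut_C$ moves its values in each large gap onto values of $y$. So $M=M_{n+1}$ will do.
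\end{proof}

\section{Cut points in the order}\label{sec-cut}

A finite set $C$ \emph{separates} $P,Q\subseteq\Q$ if no gap of $C$ meets both. If some $C$ with $|C|\le k$ does so, then $P$ and $Q$ are \emph{$k$-separated}. Note that if $C$ separates $P$ from $Q$ and $C'$ separates $P'$ from $Q$, then $C\cup C'$ separates $P\cup P'$ from $Q$.

\begin{definition}
A finite sequence of finite sets $S_i\subseteq\Q$ is \emph{$k$-thin} if its indices are the leaves, from left to right, of a binary tree in which for every node $J$ the sets $\bigcup_{i\in J}S_i$ and $\bigcup_{i\notin J}S_i$ are $k$-separated. Here a node is identified with its interval of leaves. A word with values $z_1,\dots,z_N$ is $k$-thin if the sequence $\{z_1\},\dots,\{z_N\}$ is.
\end{definition}

We want a thin word on which the two initial configurations differ. The obstacle is that a word is constrained by two computations with different derivation trees. We therefore treat acceptance as a numerical function and expand the two sides separately in a common triangular basis.

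Write $[\cdot]$ for the indicator of a condition. A \emph{forest function} on $\Q^N$ is a product $\psi=\psi_1\cdots\psi_N$ in which each $\psi_i$ is $1$, $[z_i=z_j]$ or $[z_i<z_j]$, with $j<i$. In the last two cases $j$ is the \emph{parent} of $i$. For $j\le s$, let $D_s(j)$ consist of $j$ and those $i>s$ whose nearest ancestor in $\{1,\dots,s\}$ is $j$. For fixed $s$ these sets are disjoint. We say that $\psi$ \emph{fits} a graph $\cG$ on $\{1,\dots,N\}$ if every $D_s(j)$ is connected in $\cG$. A \emph{$\cG$-product} is a constant times a product of functions $\varphi_{ij}(z_i,z_j)$, one for each edge $ij$, each depending only on the order relation between its arguments.

\begin{lemma}\label{lem-expand}
Every $\cG$-product is a linear combination of forest functions that fit $\cG$.
\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. As a function of $z_N$, a $\cG$-product $\varphi$ is constant on the gaps of the set of values of the neighbours of $N$. Write $\varphi(z_j^-)$, $\varphi(z_j)$, $\varphi(z_j^+)$ and $\varphi(\infty)$ for its values with $z_N$ just below $z_j$, at $z_j$, just above $z_j$, and above all other values. Summing the jumps from the top gives
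\[
\varphi=\varphi(\infty)+\sum_{j}\chi_j\Big([z_N=z_j]\big(\varphi(z_j)-\varphi(z_j^+)\big)+[z_N<z_j]\big(\varphi(z_j^-)-\varphi(z_j^+)\big)\Big).
\]
Here $j$ ranges over the neighbours of $N$, and $\chi_j$ is the product of $[z_i\ne z_j]$ over the neighbours $i<j$ of $N$.

The term $\varphi(\infty)$ is a product for $\cG$ with $N$ deleted. Expand it by induction and give $N$ no parent. The functions $\chi_j\varphi(z_j)$ and $\chi_j\varphi(z_j^\pm)$ are products for the graph obtained by contracting $N$ into $j$. Expand them by induction and give $N$ the parent $j$. For $s<N$, the set $D_s(i)$ then gains $N$ exactly when it contains $j$, so it is connected in $\cG$.
\end{proof}

\begin{theorem}[Thin witnesses]\label{thm-thin}
Let $k_0=(b+2)r$ and $k_1=6k_0+3$. If the two initial configurations give different outputs on some word of length $N\ge1$, then they do so on a $k_1$-thin word of length $N$.
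\end{theorem}

\begin{proof}
Fix the tags of a distinguishing word. The difference of the two outputs is then a nonzero function $\varphi_0$ of the values $z_1,\dots,z_N$.

\emph{Symbolic computations.} A \emph{symbolic computation} is the sequence of table entries used on some input with these tags, including the entry that gives the last output. It determines for each register, at each moment, the input position from which its value was copied. Its \emph{comparison graph} $\cG$ joins two positions if at some step both are held in the head or the current letter. The indicator of the inputs that follow this symbolic computation is a $\cG$-product, and $\varphi_0$ is a signed sum of such indicators. By Lemma~\ref{lem-expand}, $\varphi_0$ is a linear combination of forest functions, each of which fits the comparison graph of some symbolic computation.

\emph{The leading term.} Order the order types of $N$-tuples lexicographically: at the first $i$ where the types of the prefixes differ, the greater type is the one placing $z_i$ higher among $z_1,\dots,z_{i-1}$. The greatest type on which a forest function is nonzero, its \emph{leading type}, is obtained greedily. According to its $i$th factor, put $z_i$ above all earlier values, at $z_j$, or in the gap of the earlier values immediately below $z_j$.

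Forest functions with the same leading type are equal as functions. Indeed, the type determines which of the three forms the $i$th factor has, and it determines the parent up to equality of values. Each such equality between positions before $i$ follows from the equality factors before $i$. So by induction the products of the first $i$ factors agree.

Collect equal terms in the expansion of $\varphi_0$. Among those with a nonzero coefficient take the forest function $\psi$ with the greatest leading type, and let $z_1,\dots,z_N$ have this type. All other terms vanish there, so this input distinguishes the two configurations. We show that it is thin. By the greedy construction, the value of the parent of $i$ is the least earlier value that is at least $z_i$. Let $\lceil z\rceil_s$ be the least of $z_1,\dots,z_s,\infty$ that is at least $z$. Following parents, we get for $i>s$
\begin{equation}\label{eq-ceil}
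\lceil z_i\rceil_s=z_j \text{ if } i\in D_s(j),\qquad \lceil z_i\rceil_s=\infty \text{ if $i$ lies in no } D_s(j).
\end{equation}

\emph{The tree.} Take a symbolic computation whose graph $\cG$ is fitted by $\psi$. Complete it by fictitious pops that empty the stack. The first of these makes the comparisons for the last output, and the others compare nothing. A \emph{segment} is a part of it that starts in some $q\beta\alpha$ with $1\le|\beta|\le b$ and ends when the stack first equals $\alpha$. It reads an interval $J$ of positions. Its \emph{boundary} consists of the at most $k_0$ positions held in $q\beta$ or in its last state. A position outside $J$ that is used during the segment lies in the boundary, and so does a position in $J$ that is used after it. Hence every edge of $\cG$ leaving $J$ meets the boundary, and therefore
\begin{itemize}
\item[$(*)$] among pairwise disjoint connected subsets of $\cG$, at most $k_0$ meet both $J$ and its complement.
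\end{itemize}
Singletons $J$ also satisfy $(*)$. A segment with $|\beta|\ge2$ splits into two segments. One with $|\beta|=1$ splits into its first move and at most one segment. Discarding empty intervals, we obtain a binary tree on $1,\dots,N$ whose nodes all satisfy $(*)$.

\emph{Separation.} For a node $J=(s,t]$ let
\[
Z=\{\infty\}\cup\{z_j : j\le s,\ D_s(j)\cap J\neq\emptyset\}\cup\{z_j : j\in J,\ D_t(j)\ne\{j\}\}.
\]
By $(*)$ we have $|Z|\le2k_0+1$. Let $C$ consist of the finite elements of $Z$ and, for each $d\in Z$, the largest value below $d$ among $z_1,\dots,z_s$ and the largest among $z_1,\dots,z_t$, where these exist. Then $|C|\le k_1$.

Suppose that a gap $I$ of $C$ contains $z_l$ with $l\in J$. By \eqref{eq-ceil}, $\lceil z_l\rceil_s\in Z$. So $I$ lies between this element and its predecessor among $z_1,\dots,z_s$, and $I$ contains none of $z_1,\dots,z_s$. Suppose that $I$ contains $z_i$ with $i>t$, and let $d=\lceil z_i\rceil_t$. We claim that $d\in Z$. This follows from \eqref{eq-ceil} unless $i\in D_t(j)$ with $j\le s$. In that case $d=\lceil z_i\rceil_s=\lceil z_l\rceil_s\in Z$, because $I$ avoids $z_1,\dots,z_s$. Thus $I$ lies between $d$ and its predecessor among $z_1,\dots,z_t$, which contradicts $z_l\in I$.
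\end{proof}

We next express thinness as a symmetry. For a sequence of integers $h$ and $s\le t$, call $[s,t]$ a \emph{stair} of length $t-s$, written $s\preceq t$, if $h(i)\ge h(s)$ for all $i\in[s,t]$. The relation $\preceq$ is transitive. A \emph{walk with rise $c$} is a sequence $h(0),h(1),\dots$ with $h(0)\le h(i+1)\le h(i)+c$ for all $i$.

\begin{lemma}[Cut points]\label{lem-cut}
Let $S_0,\dots,S_m$ be $k$-thin, with $|S_i|\le k$ for all $i$. There are a walk $h(0),\dots,h(m)$ with rise $1$ and sets $C_s$ of size at most $6k$ with the following property. For every $g\in\Aut_{C_s}$, some $g'\in\Aut$ agrees with $g$ on $S_0\cup\dots\cup S_s$ and fixes $S_t\cup C_t$ pointwise for all $t$ with $s\preceq t$.
\end{lemma}

\begin{proof}
Let $h(s)$ be the number of right turns on the path from the root to the leaf $s$. This is a walk with rise $1$. Put $P_s=S_0\cup\dots\cup S_s$ and $Q_s=\bigcup_{s\preceq t}S_t$.

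We first show that $P_s$ and $Q_s$ are $3k$-separated. For $s=0$ use $S_0$. For $s>0$, let $B$ be the left child of the lowest common ancestor of $s-1$ and $s$, and let $A$ be the highest node with the same first leaf as $B$. Then $h(s)$ exceeds the number of right turns leading to $A$ by one. Every leaf $t\in A\setminus B$ has $h(t)\ge h(s)$. Since $A$ is the root or a right child, the first leaf $t$ after $A$, if there is one, has $h(t)<h(s)$. So $\{t:s\preceq t\}=A\setminus B$. The separators for $A$ and $B$, together with $S_s$, form a separator $Z$ of $P_s$ and $Q_s$ with $|Z|\le3k$.

For $z\in Q_s$ take the closed interval between the nearest elements of $P_s\cup\{\pm\infty\}$ weakly below and weakly above $z$. Let $N_s\subseteq\Q$ be the union of these intervals, and put $C_s=N_s\cap P_s$. Each element of $C_s$ is the nearest element of $P_s$ weakly below or weakly above some element of $Z$, so $|C_s|\le6k$. The set $N_s$ consists of $C_s$ and some of its gaps. So for $g\in\Aut_{C_s}$, the map $g'$ that is the identity on $N_s$ and equals $g$ elsewhere belongs to $\Aut$, and it agrees with $g$ on $P_s$. If $s\preceq t$ then $P_t\supseteq P_s$ and $Q_t\subseteq Q_s$. Hence $S_t\cup C_t\subseteq N_t\subseteq N_s$.
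\end{proof}

\section{Equations along a growing stack}\label{sec-eq}

Let $Y$ be a register set of \emph{variables}. A \emph{tree} is a nonempty prefix-closed subset of $\Sigma^*$ labelled by $\{0,1\}\cup Y$, in which nodes labelled by bits have all successors and nodes labelled by variables are leaves. The subtree of $E$ at $u$ is $E\cdot u$. A \emph{substitution} $\rho$ maps variables to trees. We write $E\rho$ for its application, so that $y(\rho\sigma)=(y\rho)\sigma$. A \emph{valuation} is a substitution whose trees have no variables. The group $\Aut$ acts on all these objects. We impose no finiteness on them, as the algorithm will never handle them.

The \emph{level} $\lv(E,F)$ is the least length of a common node with different labels, or $\infty$ if $E=F$. A \emph{first difference} of $E$ and $F$ is such a node none of whose proper prefixes is one. The following facts are immediate.
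\begin{itemize}
\item[(L1)] $\lv(E,G)\ge\min(\lv(E,F),\lv(F,G))$, with equality if the two levels on the right differ.
\item[(L2)] If $\lv(y\sigma,y\sigma')\ge m$ for all $y$, then $\lv(E\sigma,E\sigma')\ge m$. The bound is $m+1$ if the root of $E$ carries a bit.
\item[(L3)] $\lv(E\sigma,F\sigma)$ is the infimum of $|u|+\lv((E\cdot u)\sigma,(F\cdot u)\sigma)$ over the first differences $u$ of $E$ and $F$.
\end{itemize}

An \emph{equation} is a pair of trees. For a set $\Phi$ of equations put $\lv(\Phi,\sigma)=\inf_{(E,F)\in\Phi}\lv(E\sigma,F\sigma)$, with $\inf\emptyset=\infty$. Let $\cS$ be a set of valuations and let $\sigma\in\cS$. We say that $\Phi$ has \emph{exact level} $m$ on $(\cS,\sigma)$ if
\[
\lv(\Phi,\sigma)=m\le\lv(\Phi,\sigma')\quad\text{for all }\sigma'\in\cS .
\]

For a set $\Theta$ of equations, let $\approx_\Theta$ be the least equivalence on $\{0,1\}\cup Y$ that relates the two root labels of each equation in $\Theta$. If $\Theta$ is $\Aut_C$-invariant, its \emph{$C$-rank} is the number of $\Aut_C$-orbits of pairs in $\approx_\Theta$. This is at most the number $n(C)$ of $\Aut_C$-orbits of $(\{0,1\}\cup Y)^2$.

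\begin{lemma}[Elimination]\label{lem-elim}
To every finite $C\subseteq\Q$, every $\Aut_C$-invariant set of equations $\Theta$ and every set of equations $\Phi$ one can assign, equivariantly, a set $\cL(C,\Theta,\Phi)$ of at most $n(C)$ pairs $(\Theta',d)$ with $d\in\mathbb N$, such that:
\begin{enumerate}
\item each $\Theta'$ is $\Aut_C$-invariant and has greater $C$-rank than $\Theta$;
\item if $\cS$ is $\Aut_C$-invariant, and on $(\cS,\sigma)$ the set $\Phi$ has exact level $m<\infty$ while $\Theta$ has exact level greater than $m$, then for one of the pairs $\Theta'$ has exact level $m-d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Solutions.} Let $\Theta$ be any set of equations with $0\not\approx_\Theta1$. Choose a representative in each class that contains no bit, and for $y$ in such a class let $y\theta$ be the representative. Any other variable $y$ is linked, by a chain of equations between variables, to a variable that is equated with a tree $H_y$ whose root is a bit. For these $y$ require $y\theta=H_y\theta$. This defines a substitution $\theta$ by induction on depth, and we call it a \emph{solution} of $\Theta$. The labels occurring in its trees are bits or representatives, so distinct ones are inequivalent. Moreover
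\begin{equation}\label{eq-sol}
\lv(E\sigma,E\theta\sigma)\ge\lv(\Theta,\sigma)\quad\text{for all trees $E$ and valuations $\sigma$.}
\end{equation}
By (L2) it suffices to check this for variables. Suppose that $l=\inf_y\lv(y\sigma,y\theta\sigma)$ is less than $\lv(\Theta,\sigma)$. By (L1) the infimum is attained at a variable $y$ of the second kind. But $\lv(y\sigma,H_y\sigma)>l$ by (L1), and $\lv(H_y\sigma,H_y\theta\sigma)>l$ by (L2), a contradiction.

\emph{Construction.} We use weighted equations $(d,E,F)$, whose level under $\sigma$ is $d+\lv(E\sigma,F\sigma)$. Put $\Theta_0=\Theta$ and $d_0=0$, and let $\Phi_0$ be $\Phi$ with all weights $0$. Given $\Theta_j$ and $\Phi_j$, stop if $0\approx_{\Theta_j}1$. Otherwise take a solution $\theta$ of $\Theta_j$ and put
\[
\Phi_{j+1}=\{(d+|u|,\,E\theta\cdot u,\,F\theta\cdot u) : (d,E,F)\in\Phi_j,\ u\text{ a first difference of }E\theta,F\theta\}.
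\]
Stop if this set is empty. Otherwise choose a member of least weight $d_{j+1}\ge d_j$, and obtain $\Theta_{j+1}$ by adding the $\Aut_C$-orbit of its equation to $\Theta_j$. The root labels of this equation were inequivalent, so the rank increases. Let $\cL$ consist of the pairs $(\Theta_j,d_j)$ with $j\ge1$.

We make these choices for one triple $(C,\Theta,\Phi)$ in each $\Aut$-orbit and transport the result to the other triples. This is well defined: an element of $\Aut$ that preserves $C$ lies in $\Aut_C$, and so it preserves every $\Theta_j$.

\emph{Property 2.} The following hold for $j=0$:
\begin{itemize}
\item[(a)] $\Phi_j$ has exact level $m$;
\item[(b)] $d_j+\lv(\Theta_j,\sigma')\ge m$ for all $\sigma'\in\cS$;
\item[(c)] $d_j+\lv(\Theta_j,\sigma)>m$.
\end{itemize}
Assume them for $j$. All weights in $\Phi_j$ are at least $d_j$, so $m\ge d_j$ and $\lv(\Theta_j,\sigma)\ge1$. Hence $0\not\approx_{\Theta_j}1$. By \eqref{eq-sol} and (L1), conditions (b) and (c) imply that applying $\theta$ to $\Phi_j$ preserves the exact level $m$. By (L3), $\Phi_{j+1}$ has exact level $m$, and in particular it is not empty. The chosen equation has level at least $m-d_{j+1}$ throughout $\cS$. So does its whole orbit, because $\cS$ is invariant. This gives (b) for $j+1$. If (c) fails for $j+1$, then $(\Theta_{j+1},d_{j+1})$ is the required pair. It must fail eventually, as the rank is bounded.
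\end{proof}

We have no bound on the offsets $d$, only on their number. We therefore look for repetitions. Given a function $f$, a \emph{colouring} of a walk assigns to each interval $[s,t]$ a colour in $\{1,\dots,f(t-s)\}$. Every interval $[s,s]$ has \emph{degree} $1$. An interval has degree $j+1$ if it is a stair and has a prefix and a suffix that are disjoint, have degree $j$, and have the same length and colour.

\begin{lemma}\label{lem-walk}
\begin{enumerate}
\item From $c$ and $m$ one can compute $L$ such that every walk with rise $c$ and length at least $L$ has times $0=t_0<\dots<t_m$ with $t_i\preceq t_m$ and $h(t_{i+1})\le h(t_i)+c$ for all $i<m$.
\item From $n$ and a computable $f$ one can compute $L$ such that every coloured walk with rise $1$ and length at least $L$ has an interval of degree $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $h(0)=0$. There are finitely many (coloured) walks of each length, and both conclusions are decidable and persist under extension. By K\"onig's lemma it suffices to prove them for infinite walks, after which $L$ is found by search. For 1, let $t_{i+1}$ be a time at which $h$ is least among the times after $t_i$.

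For 2 we follow the usual proof of Birkhoff's recurrence theorem. Let $\Omega$ be the compact space of infinite coloured walks with rise $1$. For $\omega\in\Omega$, let $Z(\omega)$ be the set of $\omega'\in\Omega$ every finite prefix of which occurs in $\omega$ starting at a positive time, with the same colours and with heights translated. This set is closed. It is nonempty, because it contains the suffix of $\omega$ from a positive time of least height. Also $\omega'\in Z(\omega)$ implies $Z(\omega')\subseteq Z(\omega)$.

By compactness and Zorn's lemma, $Z(\omega)$ contains a minimal nonempty closed set $A$ such that $Z(\omega')\subseteq A$ for all $\omega'\in A$. Take $\omega'\in A$. Minimality gives $Z(\omega')=A\ni\omega'$. So every prefix of $\omega'$ recurs in $\omega'$, and by iteration it recurs arbitrarily late. All prefixes are stairs, so by induction $\omega'$ has prefixes of every degree. These occur in $\omega$.
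\end{proof}

\begin{lemma}[Descent]\label{lem-descent}
From register sets $Y,\Lambda$ and a number $k$ one can compute $m$ such that the following is impossible. There are equivariant maps assigning to each $e\in\Lambda$ a substitution $\rho(e)$ and a set of equations $\Phi(e)$. There is a walk with rise $1$ on $0,\dots,m$. For each $s\le m$ there are $e_s\in\Lambda$, a set $C_s$ of at most $k$ values, a set of valuations $\cS_s$ and $\sigma_s\in\cS_s$, such that
\begin{itemize}
\item[(D1)] $\cS_s$ is $\Aut_{C_s}$-invariant;
\item[(D2)] $\Phi(e_s)$ has exact level $\lambda_s$ on $(\cS_s,\sigma_s)$, where $\infty>\lambda_0>\dots>\lambda_m$;
\item[(D3)] if $s\preceq t$, then $\rho_{s,t}\sigma_s=\sigma_t$ and $\rho_{s,t}\cS_s\subseteq\cS_t$, where $\rho_{s,t}=\rho(e_t)\cdots\rho(e_{s+1})$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n$ bound $n(C)$ for $|C|\le k$. Define $\cR(s,s)=\cL(C_s,\emptyset,\Phi(e_s))$. For $s<t$, let $\cR(s,t)$ consist of all pairs $(\Theta'',d'+d'')$ such that, for some $s\le t'<s'\le t$,
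\[
(\Theta,d)\in\cR(s,t'),\qquad(\Theta',d')\in\cR(s',t),\qquad(\Theta'',d'')\in\cL(C_s,\Theta,\Theta'\rho_{s,s'}).
\]
The size of $\cR(s,t)$ is bounded by a computable function of $n$ and $t-s$. By equivariance, the set of offsets occurring in it depends only on the orbit of the sequence $(e_i,C_i)_{s\le i\le t}$.

Call $(\Theta,d)\in\cR(s,t)$ \emph{valid} if $\Theta$ has exact level $\lambda_t-d$ on $(\cS_s,\sigma_s)$. Colour $[s,t]$ by the above orbit together with the set of offsets of its valid pairs. The number of colours is bounded by a computable function of $t-s$.

We claim that an interval of degree $j$ has a valid pair of $C_s$-rank at least $j$. For $j=1$ this is Lemma~\ref{lem-elim}. Let $[s,t]$ have degree $j+1$, with prefix $[s,t']$ and suffix $[s',t]$. By induction there is a valid $(\Theta,d)\in\cR(s,t')$ of rank at least $j$. As the colours agree, there is a valid $(\Theta',d)\in\cR(s',t)$ with the same offset. Since $s\preceq s'$, condition (D3) shows that $\Theta'\rho_{s,s'}$ has exact level $\lambda_t-d$ on $(\cS_s,\sigma_s)$. This is less than the exact level $\lambda_{t'}-d$ of $\Theta$. So Lemma~\ref{lem-elim} gives a valid pair in $\cR(s,t)$ of rank at least $j+1$.

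Thus no interval has degree $n+1$, and Lemma~\ref{lem-walk}(2) supplies $m$.
\end{proof}

\section{Deciding equivalence}\label{sec-dec}

\paragraph{Stacks as substitutions}
Put $K=bM+1$ and $K'=bKM$, and take $Y=X\times\Sigma^{\le K'}$. The variable $(x,u)$ stands for the behaviour of an unknown stack that is entered in state $x$ and then reads $u$.

Let $\tr{p\beta}$ be the tree that labels $y$ with the variable $(x,\varepsilon)$ if $p\beta\pops{y}x$, and with the output of $p\beta\cdot y$ if the stack has not been emptied. For $|u|\le K'$, let $\tr{p\beta}/u$ be the subtree at $u$ if $u$ is a node. Otherwise $u=u'u''$ for a leaf $u'$ labelled $(x,\varepsilon)$, and we let $\tr{p\beta}/u$ be the variable $(x,u'')$. Let $[\beta]$ be the substitution $(p,u)\mapsto\tr{p\beta}/u$. Then $[\beta\alpha]=[\beta][\alpha]$.

Let $\hat\alpha$ be the valuation obtained from $[\alpha]$ by replacing all variables with the tree labelled $0$ everywhere. Put $\sem{p\alpha}=(p,\varepsilon)\hat\alpha$. For a reachable configuration this is its output function. All these maps are equivariant, and
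\[
\widehat{\beta\alpha}=[\beta]\hat\alpha,\qquad(\tr{p\beta}/u)\,\hat\alpha=\sem{p\beta\alpha}\cdot u .
\]

\paragraph{Runs on a shortest witness}
Suppose that the two initial configurations are inequivalent, and that a shortest distinguishing word has length $N\ge1$. By Theorem~\ref{thm-thin} we can choose such a word $w$ to be $k_1$-thin. Write $w_{s,t}$ for its factor at the positions $(s,t]$.

A pair $(T,U)$ of reachable stable configurations is \emph{critical at time $t$} if $\lv(\sem T,\sem U)=N-t$ and the two trees differ at $w_{t,N}$. The \emph{run} of $T$ is then the sequence $T_{t'}=T\cdot w_{t,t'}$ for $t\le t'\le N$, and likewise for $U$. The pair $(T_{t'},U_{t'})$ is critical at time $t'$. Stairs in a run refer to its stack heights. A time $s$ is a \emph{floor} of a run if $s+M\le N$ and $s\preceq s+M$. A \emph{shortcut} in the run of $T$ is an interval $[t',t'']$ of length at most $K$ together with a word $u$ such that
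\[
|u|<t''-t',\qquad\val(u)\subseteq\val(w_{t',t''}),\qquad T_{t'}\cdot u=T_{t''}.
\]

The next lemma says that while one run proceeds from a floor without shortcuts, the other must keep descending.

\begin{lemma}\label{lem-ascent}
There is a computable $L_1$ with the following property. Let $(T,U)$ be critical at time $s$. Suppose that $s$ is a floor of the run of $T$, and that this run has no shortcut within $[s,s']$. Then the run of $U$ has no stair of length $L_1$ within $[s,s']$.
\end{lemma}

\begin{proof}
\emph{The run of $T$.} Every floor $t\in[s,s']$ of this run satisfies $t\preceq s'$. Otherwise the top cell at time $t$ is removed by time $s'$, in a computation that reads more than $M$ letters. Take a minimal subtree of its derivation tree that reads more than $M$ letters. It begins with a reading move and reads at most $bM+1=K$ letters, so Lemma~\ref{lem-short} turns it into a shortcut.

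If such a floor $t$ satisfies $t+K\le s'$, then there is another floor in $(t,t+K]$. For otherwise, starting at time $t+1$, the height would reach a new minimum $b$ times in succession, each within $M$ steps. It would thus fall below $|T_t|$ by time $t+K$.

For $t\in[s,s'-K']$, let $\tau_t$ be the stack under the top cell at the last floor not after $t$, and write $T_t=p_t\beta_t\tau_t$. By the above, $|\beta_t|\le bK$, and $\tau_t$ is not inspected up to time $s'$. Also $\tau_t$ is a suffix of $\tau_{t'}$ for $t\le t'$.

\emph{The equations.} Let $|\beta|\le bK$. For every state $x$ in which $p\beta$ can empty its stack, choose a shortest word $u_x$ with $p\beta\pops{u_x}x$. By Lemma~\ref{lem-short}, $|u_x|\le K'$. Let $F$ be obtained from $\tr{p\beta}$ by replacing each leaf $(x,\varepsilon)$ with $\tr{q\gamma}/u_x$. Let $\Phi(p,\beta,q,\gamma)$ be the set of all equations $(\tr{q\gamma},F)$ that arise from some choice of the words $u_x$. This set depends equivariantly on its arguments.

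Let $\tau,\alpha$ be any stacks with $\lv(\sem{p\beta\tau},\sem{q\gamma\alpha})\ge l$. Then
\begin{equation}\label{eq-bal}
\lv(\sem{x\tau},\sem{q\gamma\alpha}\cdot u_x)\ge l-|u_x|.
\end{equation}
Every leaf $(x,\varepsilon)$ of $\tr{p\beta}$ has depth at least $|u_x|$. Hence $\lv(\sem{p\beta\tau},F\hat\alpha)\ge l$, and so $\lv(\Phi(p,\beta,q,\gamma),\hat\alpha)\ge l$.

Now take $p\beta\tau=p_t\beta_t\tau_t$, $q\gamma\alpha=U_t$ and $l=N-t$. If $w_{t,N}$ meets a leaf $(x,\varepsilon)$ of $\tr{p_t\beta_t}$, it does so at depth greater than $K'\ge|u_x|$. By \eqref{eq-bal}, the trees $F\hat\alpha$ and $\sem{T_t}$ therefore agree at $w_{t,N}$, whereas $\sem{U_t}$ differs from them there. So in this case the level is exactly $N-t$.

\emph{The descent.} Suppose that the run of $U$ has a stair of length $L+K'$ within $[s,s']$. Apply Lemma~\ref{lem-walk}(1) to its first $L$ steps. If $L$ is large enough in terms of $m$, we get times $t_0<\dots<t_m\le s'-K'$ such that $U_{t_i}=q_i\gamma_i\alpha_i$, the stack $\alpha_i$ is not inspected up to time $t_m$, and $\alpha_i=\delta_i\alpha_{i-1}$ with $|\delta_i|\le b$. Put $\delta_0=\varepsilon$ and
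\begin{gather*}
e_i=(p_{t_i},\beta_{t_i},q_i,\gamma_i,\delta_i),\qquad\rho(e_i)=[\delta_i],\qquad C_i=\val(e_i),\qquad\sigma_i=\hat\alpha_i,\\
\cS_i=\{\hat\alpha:\lv(\sem{p_{t_i}\beta_{t_i}\tau},\sem{q_i\gamma_i\alpha})\ge N-t_i\text{ for some stack }\tau\}.
\end{gather*}
Use the above equations and the constant walk. Condition (D1) is clear, and we have just proved (D2) with $\lambda_i=N-t_i$. For (D3), let $\tau,\alpha$ be as in the definition of $\cS_i$, and let $i\le j$. Reading $w_{t_i,t_j}$ inspects neither $\tau$ nor $\alpha$. It leads to configurations $p_{t_j}\beta_{t_j}\tau'$ and $q_j\gamma_j\delta_j\cdots\delta_{i+1}\alpha$, whose trees have level at least $N-t_j$. This gives (D3). For the $m$ of Lemma~\ref{lem-descent} we have a contradiction, so we can take $L_1=L+K'$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Given two deterministic pushdown systems over $(\Q,<)$, one can compute a number $N_0$ such that their languages are equal if they agree on all words of length at most $N_0$. Consequently, language equivalence of these systems is decidable.
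\end{theorem}

\begin{proof}
There are finitely many orbits of words of each length, and membership is decidable by Lemma~\ref{lem-normal}. So it suffices to bound the number $N$ above.

\emph{Phases.} We divide time into phases $i=1,2,\dots$. Phase $i$ starts at a time $t_{i-1}$ with a critical pair. The first starts at $t_0=0$ with the initial configurations. Let $s\ge t_{i-1}$ be the earliest floor of either run. Name the pair $(T,U)$ so that $s$ is a floor for $T$. If there is no floor (in which case the naming is arbitrary), or if the run of $T$ has no shortcut within $[s,N]$, this phase is the last and ends at $N$.

Otherwise choose a shortcut $[t_i',t_i]$ within $[s,N]$ with $t_i$ least. Let $u_i$ be its word, put $y_i=w_{t_i',t_i}$, and call $W_i=U_{t_i'}$ the \emph{pivot}. We have
\[
\lv(\sem{T_{t_i}},\sem{W_i\cdot u_i})=\lv(\sem{T_{t_i'}\cdot u_i},\sem{W_i\cdot u_i})\ge N-t_i'-|u_i|>N-t_i .
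\]
So $(W_i\cdot u_i,\,W_i\cdot y_i)$ is critical at time $t_i$, and the next phase starts with this pair.

Within a phase, the run of $U$ has no stair of length $L_2=L_1+M+1$. Such a stair would start at a floor, hence not before $s$, and dropping its last step would contradict Lemma~\ref{lem-ascent}. So the height reaches a new minimum at least every $L_2$ steps, and
\begin{equation}\label{eq-phase}
\text{a phase that starts with $(T,U)$ lasts at most $L_2\,|U|$ steps.}
\end{equation}

\emph{The path of pivots.} The pivots lie on a single computation. Its first piece leads from an initial configuration to $W_1$. For $i>1$, its $i$th piece starts at $W_{i-1}$, reads $u_{i-1}$ or $y_{i-1}$, and then follows the run of $U$ in phase $i$ up to $W_i$. Let $\mu_i$ be the least height in the $i$th piece, endpoints included. The part that follows $U$ has least height at most $\mu_i+bK$, and it ends fewer than $L_2$ steps after attaining that height. With $c=b(K+L_2)$ we get
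\begin{equation}\label{eq-mu}
\mu_1=1,\qquad1\le\mu_{i+1}\le|W_i|\le\mu_i+c .
\end{equation}
Thus $\mu_1,\mu_2,\dots$ is a walk with rise $c$.

Suppose that there are enough pivots for Lemma~\ref{lem-walk}(1) to give indices $1=i_0<\dots<i_m$ in this walk, where $m$ will be fixed below. Write $W_{i_j}=q_j\beta_j\tau_j$ with $|\tau_j|=\mu_{i_j}-1$. Then $|\beta_j|\le c+1$, and $\tau_j$ is not inspected between $W_{i_j}$ and $W_{i_m}$. Moreover $\tau_0=\varepsilon$, and $\tau_j=\delta_j\tau_{j-1}$ with $|\delta_j|\le c$. Put $\delta_0=\varepsilon$ and
\begin{gather*}
e_j=(q_j,\beta_j,\delta_j,u_{i_j},y_{i_j}),\qquad\rho(e_j)=[\delta_j],\qquad\sigma_j=\hat\tau_j,\\
\Phi(e_j)=\{(\tr{q_j\beta_j}/u_{i_j},\ \tr{q_j\beta_j}/y_{i_j})\}.
\end{gather*}
The $e_j$ lie in a computable register set that does not depend on $m$. By criticality, $\lv(\Phi(e_j),\sigma_j)=N-t_{i_j}$.

\emph{The pivots are thin.} Let $S_j=\val(e_j)$ and $S_{-1}=\emptyset$. These sets have size at most a computable $c'$. Let $I_0=(0,t_1]$, and let $I_j=(t_{i_{j-1}},t_{i_j}]$ for $j\ge1$. The computation from $W_{i_{j-1}}$ to $W_{i_j}$ does not inspect $\tau_{j-1}$, and shortcuts use only the values of the factors they replace. Therefore every element of $S_j$ lies in $S_{j-1}$ or is the value of $w$ at a position in $I_j$.

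Restrict the binary tree of $w$ to the first positions of the intervals $I_j$. This gives a binary tree on $0,\dots,m$. Each of its nodes $[j',j'']$ comes from a node $J$ of the tree of $w$, such that $I_j\subseteq J$ for $j'\le j<j''$, and $I_j\cap J=\emptyset$ for $j<j'-1$ and for $j>j''$. So, apart from elements of $S_{j'-1}\cup S_{j''}$, the sets $S_j$ inside the node contain only values of positions in $J$, and those outside contain only values of positions outside $J$. Adding $S_{j'-1}\cup S_{j''}$ to the separator for $J$ shows that $S_0,\dots,S_m$ is $k$-thin, with $k=k_1+2c'$.

\emph{The descent.} Take the walk and the sets $C_j$ of Lemma~\ref{lem-cut}, and put
\[
\cS_j=\{g\sigma_j:g\in\Aut_{C_j}\}.
\]
Then (D1) holds. Since $\val(\tau_j)\subseteq S_0\cup\dots\cup S_j$, every member of $\cS_j$ has the form $g'\sigma_j$, where $g'$ fixes $e_l$ and $C_l$ whenever $j\preceq l$. In particular $g'$ fixes $\Phi(e_j)$, which therefore has level $N-t_{i_j}$ throughout $\cS_j$. This is (D2). For $j\preceq l$ we have $\rho_{j,l}\sigma_j=\sigma_l$, and $g'$ fixes $\rho_{j,l}$. Hence
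\[
\rho_{j,l}(g'\sigma_j)=g'\sigma_l\in\cS_l ,
\]
which is (D3). For the $m$ of Lemma~\ref{lem-descent} this is impossible.

So the number of pivots is at most a computable $L_3$. By \eqref{eq-mu}, every phase starts at height at most $1+cL_3+bK$. By \eqref{eq-phase},
\[
N\le(L_3+1)\,L_2\,(1+cL_3+bK).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-prog}
Equivalence of bounded programs in the language of Section~\ref{sec-lang} is decidable under the counter semantics. For bounded programs without the test $<$ it is also decidable under the nominal semantics. The bound on the visible heap need not be supplied.
\end{theorem}

\begin{proof}
For $k=1,2,\dots$ carry out the construction of Lemma~\ref{lem-trans}, moving to an overflow state when the visible heap exceeds $k$. We can test whether this state is reachable by making it the only final state and comparing the system with one that accepts nothing. For a bounded program this finds a valid $k$. The first claim now follows from Lemma~\ref{lem-trans} and Theorem~\ref{thm-main}.

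For a program without $<$, the nominal traces are closed under all permutations of $\Q$. The counter traces are the nominal traces in which each fresh value exceeds all earlier values. Every nominal trace becomes a counter trace when its values are renamed so that first occurrences increase. Hence each of the two sets determines the other, and the two notions of equivalence coincide.
\end{proof}

\section{Conclusions}\label{sec-concl}

Equivalence of deterministic pushdown automata remains decidable when letters, states and stack symbols carry ordered data. Hence two deterministic recursive programs with bounded visible heaps can be compared exactly, including the keys and fresh identities that they exchange with their environment. The number of values in a distinguishing trace has no bound in terms of the number of variables. What can be bounded is the number of cut points between the values of a factor and those of its context, and this is enough. Two natural strengthenings fail. Inclusion is undecidable already for deterministic pushdown automata without data \cite{GG66}, and with nondeterminism bisimilarity is undecidable already for equality tests \cite{MRT15}.

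\paragraph{Future work}
Lemma~\ref{lem-walk} is proved by compactness, so the complexity of the problem remains open. It is also open to us whether Theorem~\ref{thm-main} extends to the other homogeneous data domains for which reachability is decidable \cite{CL15}. Section~\ref{sec-eq} uses little beyond the finiteness of orbits, but Section~\ref{sec-cut} depends on the linear order.

\end{document}
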